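# A Direct Proof of Convergence for Regret Matching under Reward Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward Transformation (RT) adds a quadratic penalty to a zero-sum game so that regret matching can converge without averaging. The main theorem of Ren et al. (2025) asserts a best-iterate rate of $O(1/\sqrt T)$ in each regularized game for regret matching, regret matching+ and discounted regret matching. From it they deduce asymptotic last-iterate convergence to a Nash equilibrium. Their proof passes through online mirror descent and imports its central estimate from an analysis of regret matching+.

We give a short, self-contained proof. The cumulative regret is bounded below by a linear function of the summed squared errors and above by a square root, so this sum is bounded. One calculation covers every regularization weight and every discount exponent $\alpha\ge1$, which includes all the variants named by Ren et al. We also show that the theorem is false for every $\alpha<1$.

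## 1 Introduction

Regret Matching (RM; Hart and Mas-Colell, 2000), RM+ (Tammelin, 2014) and Discounted RM (DRM; Brown and Sandholm, 2019) are standard methods for solving two-player zero-sum games. Their classical guarantees concern the average strategy, while the strategies actually played may cycle. The Reward Transformation (RT) framework (Perolat et al., 2021; Meng et al., 2023) removes the need to average. It replaces the game by a sequence of strongly convex-concave problems (SCCPs), each centered at the output of the previous one.

Ren et al. (2025) study the regret matching family in this framework, under the name RTRMs. Their Theorem 1, on which their other convergence theorems rest, says that one of the first $T$ iterates lies within $C/\sqrt T$ of the saddle point of the SCCP. Their Theorem 3 concludes that the framework converges to a Nash equilibrium (NE).

The simplest earlier argument we know is that of Meng et al. (2023), which Ren et al. cite for the central estimate. It has five steps:

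1. Rewrite RM+ as Online Mirror Descent (OMD) with an artificial step size.
2. Apply the three-point inequality for Bregman projections.
3. Insert a telescoping correction and use Young's inequality.
4. Restrict the step size so that strong monotonicity absorbs the error.
5. Remove that restriction by rescaling.

This argument uses the fact that an RM+ update is a projection onto the nonnegative orthant. RM and DRM updates are not, and Ren et al. do not carry out the derivation for them.

Our contributions are the following.

- We prove the best-iterate theorem by expanding one square. The proof needs no OMD reduction, three-point inequality, step size or rescaling, and it treats RM, RM+ and DRM together.
- We deduce asymptotic last-iterate convergence without the metric subregularity lemma used by Ren et al. The SCCPs need only be solved with summable errors, instead of exactly.
- We show that our range $\alpha\ge1$ is exactly the range of discount exponents for which the best-iterate theorem is true.

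Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the results, and Section 5 concludes. The whole proof of the main theorem is Appendix A, which depends only on Section 3.

## 2 Related Work

### 2.1 Average-Iterate Convergence

The classical analysis of RM follows Blackwell (1956). Each new regret vector is orthogonal to the positive part of the cumulative regret, so the squared norm of that part grows at most linearly (Hart and Mas-Colell, 2000). Tammelin (2014) and Brown and Sandholm (2019) introduced truncation and discounting. Farina et al. (2021) identified RM+ with an instance of OMD. Our proof stays with Blackwell's calculation and does not use this identification.

### 2.2 Last-Iterate Convergence

Unregularized RM+ can fail to converge in the last iterate (Cai et al., 2023). The closest work to ours is Meng et al. (2023), who prove convergence of RM+ under RT and, in Theorem 4.1 of their revised version, of its extensive-form counterpart. We take two ideas from them. One is to compare the current regret with the regret at the saddle point. The other is to put the latter into the potential as a linear term.

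Playing a linear bound on the regret norm against a square-root bound is known for scale-invariant *predictive* variants of RM+ (Zhang et al., 2025; Sullins and Kash, 2026; Li and Huang, 2026). For those algorithms, Nguyen et al. (2026) and Li and Huang (2026) also pair the regret vector with an equilibrium. What we add is that a shifted Blackwell potential makes this comparison work directly for the whole RTRM family.

The outer loop of RT is the proximal point method. Our treatment of it is the standard argument of Rockafellar (1976), written out in full. Abe et al. (2024) study related updates of the reference strategy.

## 3 Preliminaries

### 3.1 Basic Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector. Vector inequalities and the operations $[x]_+=\max(x,0)$ and $[x]_-=\min(x,0)$ are coordinatewise.

### 3.2 Normal-Form Game

The players have finite action sets $A_1,A_2$, and $U$ is the utility matrix of player 1. Profiles $\sigma=(\sigma_1,\sigma_2)$ range over the product $\Sigma$ of the two simplices. Thus $\|\sigma\|\le\sqrt2$, and $\Sigma$ has diameter at most $2$.

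Put $M\sigma=(-U\sigma_2,\,U^\top\sigma_1)$, so that $\langle Mx,x\rangle=0$ for all $x$. A profile $\sigma^*$ is an NE exactly when

$$\langle M\sigma^*,\sigma-\sigma^*\rangle\ge0\qquad\text{for all }\sigma\in\Sigma. \tag{1}$$

The minimax theorem guarantees that an NE exists.

### 3.3 Regret Matching

Given losses $\ell(\sigma)=(\ell_1(\sigma),\ell_2(\sigma))$, define the immediate regret $r=(r_1,r_2)$ by

$$r_i(\sigma)=\langle \ell_i(\sigma),\sigma_i\rangle\mathbf 1-\ell_i(\sigma).$$

Then

$$\langle\sigma',r(\sigma)\rangle=\langle\ell(\sigma),\sigma-\sigma'\rangle\qquad\text{for all }\sigma,\sigma'\in\Sigma. \tag{2}$$

As in the analysis of Ren et al., the players update simultaneously. With $r^t=r(\sigma^t)$, they compute

$$R^t=a_t[R^{t-1}+r^t]_++b_t[R^{t-1}+r^t]_-,\qquad \theta^t=[R^t]_+.$$

The next strategy is $\sigma_i^{t+1}=\theta_i^t/\|\theta^t_i\|_1$, or the uniform strategy if $\theta_i^t=0$. The discount factors are

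$$a_t=\frac{(\tau+t)^\alpha}{(\tau+t)^\alpha+1},\qquad b_t=\frac{(\tau+t)^\beta}{(\tau+t)^\beta+1},\qquad \beta\le\alpha.$$

Here $\tau\ge0$ counts earlier iterations, and the exponents $+\infty$ and $-\infty$ stand for the factors $1$ and $0$. RM is $(\alpha,\beta)=(\infty,\infty)$, RM+ is $(\infty,-\infty)$, and Linear RM is $(1,1)$. The DRM experiments of Ren et al. use $\alpha\in\{1.5,2\}$.

We allow any start in which each $\theta_i^0=[R_i^0]_+$ is a nonnegative multiple of $\sigma_i^1$. This includes $R^0=0$ with arbitrary $\sigma^1$, as well as regrets inherited from an earlier run. Since $\langle\sigma_i,r_i(\sigma)\rangle=0$, $b_t\le a_t$ and $R^{t-1}\le\theta^{t-1}$, we have

$$\langle\theta^{t-1},r^t\rangle=0,\qquad a_t(R^{t-1}+r^t)\le R^t\le\theta^t\le a_t[\theta^{t-1}+r^t]_+. \tag{3}$$

### 3.4 Reward Transformation Framework

Fix a weight $\mu>0$. The $n$-th SCCP, with reference strategy $\sigma^{r,n}\in\Sigma$, is

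$$\min_{\sigma_1}\max_{\sigma_2}\ -\langle\sigma_1,U\sigma_2\rangle+\frac\mu2\|\sigma_1-\sigma_1^{r,n}\|^2-\frac\mu2\|\sigma_2-\sigma_2^{r,n}\|^2 .$$

RTRMs produce iterates $\sigma^{t,n}$ by running the update of Section 3.3 on the losses

$$\ell(\sigma)=M\sigma+\mu(\sigma-\sigma^{r,n}).$$

The unique saddle point $\sigma^{*,n}$ is characterized by

$$\langle\ell(\sigma^{*,n}),\sigma-\sigma^{*,n}\rangle\ge0\quad\text{for all }\sigma\in\Sigma,\qquad\text{equivalently}\qquad r(\sigma^{*,n})\le0. \tag{4}$$

The second form follows from the first by testing pure deviations of one player, and the converse follows from (2). Since $r$ is a polynomial in $(\sigma,\sigma^{r,n})$, it is $L$-Lipschitz in $\sigma\in\Sigma$ for some $L>0$ depending only on $U$ and $\mu$.

The $n$-th SCCP ends after $T_n\ge1$ iterations, and the next one starts from

$$\sigma^{r,n+1}=\sigma^{1,n+1}=\sigma^{T_n+1,n}.$$

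For $t>T_n+1$, we write $\sigma^{t,n}$ for the iterate obtained by continuing the $n$-th run. Ren et al. analyze the outer loop under the following hypothesis.

**Assumption 1.** For some $T$ and all $n$, we have $T_n=T$ and $\sigma^{T+1,n}=\sigma^{*,n}$.

## 4 Convergence Analysis in the RT Framework

### 4.1 Best-Iterate Convergence of RTRMs

**Theorem 1 (Best-iterate convergence in the $n$-th SCCP).** *Consider RM, RM+, or DRM with $\alpha\ge1$ and $\beta\le\alpha$. For every $\mu>0$ and every reference strategy, there is a constant $C$ such that*

$$\min_{1\le t\le T}\|\sigma^{t,n}-\sigma^{*,n}\|\le\frac C{\sqrt T}\qquad\text{for all }T\ge1 .$$

*The constant depends only on the game, $\mu$, $\sigma^{r,n}$ and the initial regret $R^0$. When $R^0=0$, one can take $C=2L/\mu$.*

*If $\alpha>1$, which includes RM and RM+, then also $\sum_t\|\sigma^{t,n}-\sigma^{*,n}\|^2<\infty$. In particular $\sigma^{t,n}\to\sigma^{*,n}$ as $t\to\infty$.*

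The proof is in Appendix A. When $R^0=0$, it comes down to the chain

$$\mu S\le\langle\sigma^{*,n},R^T\rangle\le\sqrt2\,\|\theta^T\|\le L\sqrt{2S},$$

where $S$ is the discounted sum of squared errors.

The constant in the proof of Ren et al. also depends on the initial regret, through their $\theta^{1,n}$. This cannot be avoided: if $R^0=K\sigma^1$ and $K\to\infty$, the first $T$ iterates all tend to $\sigma^1$.

### 4.2 Asymptotic Last-Iterate Convergence of RTRMs

The outer loop needs only the basic proximal point inequality, which Ren et al. also derive. It is proved in Appendix B.

**Lemma 2.** *Every NE $\sigma^*$ satisfies*

$$\|\sigma^*-\sigma^{*,n}\|^2\le\|\sigma^*-\sigma^{r,n}\|^2-\|\sigma^{*,n}-\sigma^{r,n}\|^2 .$$

**Theorem 3 (Asymptotic last-iterate convergence).** *Suppose that the errors $\delta_n=\|\sigma^{T_n+1,n}-\sigma^{*,n}\|$ are summable, as they are under Assumption 1. Then the saddle points $\sigma^{*,n}$ and the last strategies $\sigma^{T_n+1,n}$ converge to a single NE $\sigma^*$. Moreover:*

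*(a) Under Assumption 1, $\lim_{n,t\to\infty}\sigma^{t,n}=\sigma^*$.*

*(b) If $\alpha>1$, then $\lim_{n\to\infty}\lim_{t\to\infty}\sigma^{t,n}=\sigma^*$.*

*(c) If $\alpha>1$, the $T_n$ are bounded, and the regrets and iteration count are carried from each SCCP to the next, then the entire sequence of played strategies converges to $\sigma^*$.*

Part (a) is the limit stated at the end of the proof of Theorem 3 in Ren et al. Boundedness is automatic, since all iterates lie in $\Sigma$.

**Proof.** We have $\|\sigma^{r,n+1}-\sigma^{*,n}\|=\delta_n$, and $\Sigma$ has diameter at most $2$. Lemma 2 therefore gives, for every NE $\sigma^*$,

$$\|\sigma^*-\sigma^{r,n+1}\|^2\le\|\sigma^*-\sigma^{r,n}\|^2-\|\sigma^{*,n}-\sigma^{r,n}\|^2+4\delta_n . \tag{5}$$

Summing shows that $\sigma^{*,n}-\sigma^{r,n}\to0$. Passing to the limit in (4), every cluster point of $(\sigma^{r,n})$ then satisfies (1).

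Take such a cluster point as $\sigma^*$. By (5),

$$\limsup_{k\to\infty}\|\sigma^*-\sigma^{r,k}\|^2\le\|\sigma^*-\sigma^{r,n}\|^2+4\sum_{k\ge n}\delta_k\qquad\text{for every }n.$$

The right side tends to $0$ along a subsequence. Hence $\sigma^{r,n}\to\sigma^*$ and $\sigma^{*,n}\to\sigma^*$.

For (a), the vector $r(\sigma^{*,n})$ is nonpositive and orthogonal to $\sigma^{*,n}$, so it vanishes on the support of $\sigma^{*,n}$. Once an update has produced $\sigma^{*,n}$, further updates therefore only rescale $\theta$. Thus $\sigma^{t,n}=\sigma^{*,n}$ for all $t>T$.

Part (b) follows from Theorem 1. Part (c) is proved in Appendix C. ∎

Unlike Assumption 1, summability can be enforced. End the $n$-th SCCP when an update produces a profile at which every entry of $r$ is at most $\mu/(2n^4)$. For $\alpha\ge1$ this happens in finite time, by Theorem 1, (4) and the continuity of $r$. Inequality (6) below then gives $\delta_n\le1/n^2$.

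### 4.3 The Limit of Discounting

Ren et al. place no explicit lower bound on $\alpha$, although all their instances have $\alpha\ge1$. That bound is necessary.

**Proposition 4.** *For every real $\alpha<1$ and every $\beta\le\alpha$, there are a matrix game, a reference strategy and a constant $c_0>0$ with the following property. The run with $\mu=1$, $\tau=0$, $R^0=0$ and $\sigma^{1,1}=\sigma^{r,1}$ satisfies*

$$\|\sigma^{t,1}-\sigma^{*,1}\|\ge c_0\,t^{-\max(\alpha,0)/2}\qquad\text{for all }t\ge1.$$

*In particular, no best-iterate bound of the form $C/\sqrt T$ holds.*

The construction is in Appendix D. It is not used in the proofs of Theorems 1 and 3.

## 5 Conclusion and Future Work

The best-iterate rate of RTRMs follows from Blackwell's orthogonality, once the potential is shifted by the regret at the saddle point. The same proof covers every discount exponent for which the rate is valid, and the proximal point argument then gives convergence to an NE.

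We have not treated alternating updates or the extensive-form statements of Ren et al. (their Theorems 8 and 9). We also leave open whether, at the endpoint $\alpha=1$ and without Assumption 1, the whole sequence of iterates converges within a single SCCP.

## Appendix A. Proof of Theorem 1

Drop the index $n$ and write $z=\sigma^{*,n}$ and $d_t=\|\sigma^t-z\|$. Put $s=-r(z)$, which is nonnegative by (4).

**Lower bound.** By (2), (4) and the skew-symmetry of $M$,

$$\langle z,r^t\rangle=\langle\ell(\sigma^t),\sigma^t-z\rangle\ge\langle\ell(\sigma^t)-\ell(z),\sigma^t-z\rangle=\mu d_t^2 . \tag{6}$$

Since $z\ge0$, (3) gives

$$\langle z,R^t\rangle\ge a_t\big(\langle z,R^{t-1}\rangle+\mu d_t^2\big). \tag{7}$$

**Upper bound.** For $\theta\ge0$, let

$$\Phi(\theta)=\|\theta\|^2+2\langle s,\theta\rangle .$$

This function is nondecreasing in each coordinate, and $\Phi(a\theta)\le a\Phi(\theta)$ for $0\le a\le1$. Also $\Phi([x]_+)\le\|x+s\|^2$ for every $x$, because coordinate $j$ contributes either $0$ or $(x_j+s_j)^2-s_j^2$. Hence, by (3),

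$$\Phi(\theta^t)\le a_t\|\theta^{t-1}+r^t+s\|^2=a_t\big(\Phi(\theta^{t-1})+\|r^t+s\|^2\big)\le a_t\big(\Phi(\theta^{t-1})+L^2d_t^2\big). \tag{8}$$

The equality uses $\langle\theta^{t-1},r^t\rangle=0$, and the last step uses $r^t+s=r(\sigma^t)-r(z)$.

**Comparison.** Fix $T$. Put $w_t=a_ta_{t+1}\cdots a_T\le1$ and $S=\sum_{t=1}^Tw_td_t^2$. Iterating (7) and (8) yields

$$\mu S-\sqrt2\,\|R^0\|\ \le\ \langle z,R^T\rangle\ \le\ \sqrt2\,\|\theta^T\|\ \le\ \sqrt{2\Phi(\theta^0)+2L^2S}.$$

The left side is linear in $S$ and the right side grows like $\sqrt S$. So $S\le B$ for a constant $B$ independent of $T$. When $R^0=0$, we can take $B=2L^2/\mu^2$.

For $\alpha\ge1$ we have $a_k\ge k/(k+1)$. Thus $w_t\ge t/(T+1)$ and $\sum_{t\le T}w_t\ge T/2$, which gives

$$\min_{t\le T}d_t^2\le\frac{2B}T .$$

For $\alpha>1$, every $w_t$ is at least $w=\prod_{k\ge1}a_k>0$, so $\sum_{t\ge1}d_t^2\le B/w$. ∎

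## Appendix B. Proof of Lemma 2

Add (4) at $\sigma=\sigma^*$ to (1) at $\sigma=\sigma^{*,n}$. The terms containing $M$ cancel by skew-symmetry, leaving

$$\langle\sigma^{*,n}-\sigma^{r,n},\ \sigma^*-\sigma^{*,n}\rangle\ge0 .$$

Now expand the squared norm of $\sigma^*-\sigma^{r,n}=(\sigma^*-\sigma^{*,n})+(\sigma^{*,n}-\sigma^{r,n})$. ∎

## Appendix C. Proof of Theorem 3(c)

Consider one update of player $i$, with cumulative regret $R$, positive part $\theta$ and immediate regret $r$. Put $D=[R+r]_+-\theta$, so that the new positive part is $a_t(\theta+D)$.

We have $\langle\theta,D\rangle\ge\langle\theta,R+r-\theta\rangle=0$, so $\|\theta+D\|\ge\|\theta\|$. The product of all the factors $a_t$ over the whole run is positive. Hence either $\theta$ is always zero, or $\|\theta\|_1\ge m$ from some point on, for some $m>0$. In the first case the player's strategy is eventually constant, and so equals $\sigma_i^*$.

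In the second case, let $g=\max_jr_j\ge0$. If $r_j\ge0$, then $0\le D_j\le g$. If $r_j<0$, then $|D_j|\le\min(\theta_j,|r_j|)$, so $D_j^2\le\theta_j|r_j|$. Orthogonality gives $\sum_{r_j<0}\theta_j|r_j|\le g\|\theta\|_1$. Therefore

$$\frac{\|D\|^2}{\|\theta\|_1^2}\le\frac{|A_i|\,g^2}{m^2}+\frac gm ,$$

and the change in the player's strategy tends to $0$ with $g$.

Now fix $t$ and suppose that $\sigma^{t,n}\to\sigma^*$ along those $n$ with $T_n\ge t$. Since $\sigma^{r,n}\to\sigma^*$, the losses tend to $M\sigma^*$, so $g\to0$ by (1). Hence $\sigma^{t+1,n}\to\sigma^*$ along the same $n$. Induction on $t$, starting from $\sigma^{1,n}=\sigma^{r,n}$, finishes the proof because the $T_n$ are bounded. ∎

## Appendix D. Proof of Proposition 4

We use skew-symmetric matrices $U$ and give both players the same reference strategy $c$ and the same initial state. They then play the same strategy $x^t$ at every iteration. From here on, $R$ and $r$ refer to one player, and

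$$r(x)=Ux-(x-c)+\langle x-c,x\rangle\mathbf 1 . \tag{9}$$

We first find a slow orbit in a $3\times3$ game. We then enlarge the game so that this orbit is reached from zero regret.

### D.1 A Slow Orbit

Take

$$c=\tfrac13\mathbf 1,\qquad U=\frac\omega{\sqrt3}\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad\omega\in\{0,1\}.$$

The saddle point is $(c,c)$. We find $N\ge1$ and a strictly positive vector $v$ such that $R^N=v$ implies the claimed lower bound for all $t>N$.

Write $x^t=c+u$ and $y=3\|u\|^2$, and suppose that $R^{t-1}=mx^t$ with $m>0$. By (9),

$$R^{t-1}+r^t=(m+y)c+(m-1)u+Uu .$$

Here $Uu$ is orthogonal to both $\mathbf 1$ and $u$, and has norm $\omega\|u\|$. The next values of $m$ and $y$ are therefore

$$m'=a_t(m+y),\qquad y'=y\,\frac{(m-1)^2+\omega^2}{(m+y)^2}, \tag{10}$$

provided that this $y'$ is less than $1/2$. That condition makes $R^{t-1}+r^t$ strictly positive, because every $u\perp\mathbf 1$ satisfies $|u_j|\le\sqrt{2/3}\,\|u\|$.

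**Case $\alpha=0$.** Take $\omega=0$. Since $a_t=1/2$, the point $m=y=1/3$ is fixed by (10).

**Case $\alpha<0$.** Take $\omega=0$, and choose $N$ so that $a_t\le1/100$ for $t>N$. We claim that the conditions $\|R^{t-1}\|_\infty\le1/42$ and $\min_jx^t_j\le1/6$ persist.

The first persists because $\|r^t\|_\infty\le2$ and $b_t\le a_t$. For the second, (9) shows that some entry of $r^t$ is at least $1/6$. Another entry is at most $0$, since $\langle x^t,r^t\rangle=0$. Hence

$$\min_jx^{t+1}_j\le\frac{1/42}{1/6-1/42}=\frac16 .$$

So $v=\frac1{42}(\frac16,\frac13,\frac12)$ gives $\|x^t-c\|\ge1/6$ for all $t>N$.

**Case $0<\alpha<1$.** Take $\omega=1$. Put $h=h_t=(t^\alpha+1)^{-1/2}$, so that $a_t=1-h^2$. Define $p$ and $q$ by

$$m+y=1+hp,\qquad y=h^2(1+q).$$

Because $\alpha<1$, we have $h_t/h_{t+1}=1+O(1/t)=1+o(h^2)$. Expanding (10), uniformly on the box $|p|,|q|\le1/4$, gives

$$p'=p+hq-h^2(3+2q)p+o(h^2),$$

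$$q'=q+(1+q)(-2hp+4h^2p^2)+o(h^2).$$

Up to $o(h^2)$, one step therefore changes $p^2+q-\log(1+q)$ by $h^2(q^2-4p^2)$, and changes $hpq$ by $h^2\big(q^2-2(1+q)p^2\big)$. So the function

$$H=p^2+q-\log(1+q)-\tfrac32hpq$$

satisfies

$$H'-H=-h^2\big((1-3q)p^2+\tfrac12q^2\big)+o(h^2).$$

For small $h$ we have $\frac14(p^2+q^2)\le H\le2(p^2+q^2)$ on the box. It follows that $H'\le(1-h^2/8)H+o(h^2)$ there.

Suppose that $t$ is large, $(p,q)$ is in the box and $H\le1/100$. Then $H'\le1/100$. Also $p^2+q^2\le1/25$ and the step has size $O(h)$, so $(p',q')$ is again in the box. In particular $y'<1/2$, so (10) applies.

Starting from $p=q=0$ at a sufficiently large time $N+1$, the orbit thus stays in the box. For all $t>N$ we obtain

$$\|x^t-c\|^2=\frac y3\ge\frac1{4(t^\alpha+1)}.$$

### D.2 Reaching the Orbit from Zero Regret

Add $N$ new actions $e_1,\dots,e_N$, identified with unit vectors, and extend $c$ by zeros. We choose the new entries of the skew-symmetric matrix $U$ so that the run from $R^0=0$ follows

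$$x^k=(1-\eta)c+\eta e_k\qquad(1\le k\le N),$$

where $\eta\in(0,1/2]$ is fixed below.

Fix $\kappa\in(0,1]$ with $\kappa c\le v$. On the three old actions we want $R^k=\kappa c$ for $1\le k<N$, and $R^N=v$. This requires the immediate regrets $f^k=R^k/a_k-R^{k-1}$, which are strictly positive and independent of $\eta$.

For each old action $j$, choose $U(j,e_k)$ so that $r(x^k)_j=f^k_j$. By (9), $U(j,e_k)=f_j^k/\eta+O(1)$ as $\eta\to0$. Fix $\eta$ so small that all these entries are at least $6$. The last two terms of (9) contribute at most $2$ to any coordinate, so every new action $e$ has

$$r(x^k)_e\le-1+\eta\,U(e,e_k). \tag{11}$$

Set $U(e_j,e_k)=0$ unless $|j-k|=1$. Successively for $k=1,\dots,N-1$, choose $U(e_{k+1},e_k)>0$ so that

$$R^k(e_{k+1})=\frac{\kappa\eta}{1-\eta}\le1.$$

By (11) and induction on $k$, this choice is possible, and every other new action has $R^k\le0$. The run therefore follows the prescribed strategies.

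At time $N$ the regret is $v$ on the old actions and nonpositive on the new ones. While only old actions are played, each new action has immediate regret at most $-4$. So the run coincides with the orbit of D.1 from then on. Since $r(c)\le0$, the saddle point is still $(c,c)$. The first $N$ iterates differ from it, so the lower bound holds for all $t$ after decreasing $c_0$.

It remains to make the reference equal to the initial strategy. Put $g=x^1-c$, replace the reference $c$ by $x^1$, and replace $U$ by $U-g\mathbf 1^\top+\mathbf 1g^\top$. Each player's loss changes only by a multiple of $\mathbf 1$. The regrets, the iterates and the saddle point are therefore unchanged. ∎
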